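# ON WHAT THE $L_1$ DISTANCES IN A FAMILY DETERMINE ABOUT ITS ESTIMATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $\mathscr M$ be a family of probability measures, separable in total variation. Consider the families whose pairwise distances agree with those of $\mathscr M$ up to a factor $1\pm\eta$, where $0<\eta\le 1/2$. All of them admit uniformly consistent estimates if and only if $\mathscr M$ is totally bounded. At least one does if and only if $\mathscr M$ has Lipschitz random partitions at every scale. The main result is an exact lower bound that depends on the distances alone. If $\mathscr M$ contains a one-to-one Lipschitz image of a nonempty open subset of $\mathbb R^k$, its minimax total variation risk satisfies
$$\liminf_{n\to\infty} nR_n\ \ge\ k\Big(\frac{k}{k+1}\Big)^k .$$
For every $k$, the translates of the uniform distribution on a simplex give equality.

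## 1. Introduction, notation and definitions.

Let $\mathscr M$ be a set of probability measures on $(\mathscr X,\mathscr A)$, separable for the distance
$$d(P,Q)=\sup_{A\in\mathscr A}|P(A)-Q(A)|=\tfrac12\|P-Q\|_{L_1}.$$
An unknown $P\in\mathscr M$ is to be estimated from $n$ independent observations. An estimate $T$ is a measurable, separably valued function of the sample. Its values are probability measures, not necessarily in $\mathscr M$. Put $R_n(\mathscr M)=\inf_T\sup_P E_{P^n}d(T,P)$, and call $\mathscr M$ *estimable* if $R_n\to0$.

Yatracos [**1985**, Theorem 2] proved that $\mathscr M$ is totally bounded exactly when it is estimable and uniformly dominated. Under uniform domination, therefore, the metric space $(\mathscr M,d)$ decides whether estimation is possible. We ask what it decides without that hypothesis.

In one direction there are the entropy bounds of LeCam [**1973**] and Birgé [**1983**]. Their converses, such as those of Yang and Barron [**1999**], need control of likelihood ratios or Kullback–Leibler divergences. Jung and Gao [**2026**] note the absence of an entropic lower bound in total variation, and Lechner and Ben-David [**2023**] rule out a characterization by a single dimension. The cubes of Assouad [**1983**] do give metric lower bounds. In §2 we find the best necessary condition and the best sufficient condition that can be read from distances known to a small relative error. We do the same, up to constants, for sample sizes.

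In §3 we obtain an exact constant. Asymptotic efficiency at rate $1/n$ is understood for models with prescribed discontinuities (Ibragimov and Has'minskii [**1981**, Chapter V], Hirano and Porter [**2003**]). Takatsu and Kuchibhotla [**2024**] give bounds for irregular models in terms of their divergences. Those bounds depend on the model. We determine the smallest asymptotic risk among *all* identifiable Lipschitz models with $k$ parameters. We also show that the bound fails, for large $k$, if Lipschitz is weakened to Hölder of any fixed order below one.

DEFINITION. Let $0<\eta\le1/2$. An *$\eta$-copy* of $\mathscr M$ is a family $\mathscr M'=\{P':P\in\mathscr M\}$ of probability measures, on any sample space, such that
$$(1-\eta)\,d(P,Q)\le d(P',Q')\le(1+\eta)\,d(P,Q).$$

DEFINITION. $N_{\mathscr M}(\varepsilon)$ is the least $n\ge0$ for which some estimate has $P^n\{d(T,P)>\varepsilon\}\le1/4$ for all $P\in\mathscr M$. It is infinite if there is no such $n$.

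DEFINITION. $\operatorname{Ent}(\varepsilon)$ is the supremum of $\log(\#\mathscr F)/(\operatorname{diam}\mathscr F)^2$ over finite $\mathscr F\subset\mathscr M$ with at least two members and all mutual distances at least $\varepsilon$. It is $0$ if there is no such set.

DEFINITION. $\operatorname{Sep}(\varepsilon)\in[0,\infty]$ is the infimum of the $L\ge 0$ with the following property. Every finite $\mathscr F\subset\mathscr M$ has a random partition into classes of diameter at most $\varepsilon$ that separates any $P,Q\in\mathscr F$ with probability at most $L\,d(P,Q)$.

These partitions are due to Bartal [**1996**]. See Naor [**2021**] for their theory, and Zahradník [**1976**] for the related partitions of unity. For sets of finite perimeter we refer to Ambrosio, Fusco and Pallara [**2000**, Chapter 3].

Throughout, $\mu$ is a probability measure dominating $\mathscr M$, and $\nu$ is the product of $\mu$ and Lebesgue measure on $\mathscr X\times(0,\infty)$. If the absolutely continuous part of $P$ has density $p$, put $A_P=\{(x,y):y<p(x)\}$. For $P\ll\mu$ and any probability measure $Q$,
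$$\nu(A_P)=1,\qquad d(P,Q)=\nu(A_P\setminus A_Q)\ge\nu(A_Q\setminus A_P).\tag{1}$$
The symbol $\oplus$ denotes a sum of measures placed on disjoint spaces.

## 2. A note on families with nearly the same distances.

The first lemma turns an estimate into a partition by correlated sampling, as in Kleinberg and Tardos [**2002**].

LEMMA 1. $\operatorname{Sep}(4\varepsilon)\le14\,N_{\mathscr M}(\varepsilon)$.

PROOF. Let $T$ achieve $n=N_{\mathscr M}(\varepsilon)<\infty$. If $n=0$, then $\operatorname{diam}\mathscr M\le2\varepsilon$ and there is nothing to prove.

Suppose $0<n\varepsilon<1/8$. If $d(P,Q)>2\varepsilon$, then $n\,d(P,Q)\ge d(P^n,Q^n)\ge1/2$, so $d(P,Q)\ge1/(2n)>4\varepsilon$. Hence $d(P,Q)\le2\varepsilon$ is an equivalence relation. Its classes form a partition with $L=2n$.

Suppose $n\varepsilon\ge1/8$. Let $\chi$ be $1$ on $[0,\varepsilon]$, $0$ on $[2\varepsilon,\infty)$, and linear between. Put $g_P=\chi(d(T,P))\,dP^n/d\mu^n$. Then
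$$\int g_P\,d\mu^n\ge\tfrac34,\qquad\int|g_P-g_Q|\,d\mu^n\le(2n+\varepsilon^{-1})\,d(P,Q)\le10n\,d(P,Q).$$
Take a Poisson process of points $(x,y,t)\in\mathscr X^n\times(0,\infty)^2$ with intensity $\mu^n(dx)\,dy\,dt$. Assign to each member $P$ of a finite subfamily the point with least $t$ among those with $y<g_P(x)$. Measures assigned the same point are within $2\varepsilon$ of $T(x)$. The probability that $P$ and $Q$ receive different points is
$$\frac{\int|g_P-g_Q|\,d\mu^n}{\int\max(g_P,g_Q)\,d\mu^n}\le14n\,d(P,Q).\qquad\text{Q.E.D.}$$

For the converse we add rare observations that name a nearby measure. Rare identifying observations were used by Ben-David, Bie, Kamath and Lechner [**2023**]. Here they must also preserve arbitrarily small distances.

LEMMA 2. *Let $\varepsilon_j,w_j>0$ be finite or infinite sequences with $\sum_j w_j\max\{1,\operatorname{Sep}(\varepsilon_j)\}\le\eta$. There is an $\eta$-copy in which an observation from $P'$ is, with probability $w_j$, a pair $(j,Q)$ with $Q\in\mathscr M$ and $d(P,Q)\le\varepsilon_j$.*

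PROOF. Enumerate a countable dense set $\mathscr D\subset\mathscr M$. The equivalence relations on $\mathscr D$ form a compact space. Taking a weak limit of partitions of finite subsets, we get a random partition of $\mathscr D$ with diameters at most $\varepsilon_j$ and constant $\operatorname{Sep}(\varepsilon_j)$.

Let $K_j(P)$ be the law of the first member of the class of $P$. Then
$$d(K_j(P),K_j(Q))\le\operatorname{Sep}(\varepsilon_j)\,d(P,Q).\tag{2}$$
So $K_j$ extends by continuity to $\mathscr M$, and $K_j(P)$ is still carried by the points of $\mathscr D$ within $\varepsilon_j$ of $P$. Set
$$P'=\Big(1-\sum_jw_j\Big)P\ \oplus\ \bigoplus_jw_jK_j(P).$$
Distances add over the components, so (2) shows that this is an $\eta$-copy. Q.E.D.

The next lemma removes information instead of adding it. It uses Poisson processes in a way familiar from the theory of $L_1$ metrics (Deza and Laurent [**1997**]).

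LEMMA 3. *There is $C=C(\eta)$ with the following property. For each $P_0\in\mathscr M$ and $0<r\le1$, there are an $\eta$-copy and a probability measure $\Lambda$ such that $P'\ll\Lambda$ and $|dP'/d\Lambda-1|\le Cr$ whenever $d(P,P_0)\le r$.*

PROOF. Put $\delta=\eta/2$, $\rho=re^{1/\delta}$ and $a=2\rho/\delta^2$.

*Case $a>1$.* Here $r$ is bounded below in terms of $\eta$. Let $\Lambda$ be the law of a Poisson process with intensity $\eta\nu$. Let $P'$ be $\Lambda$ conditioned on having a point in $A_P$. Its density is at most $(1-e^{-\eta})^{-1}$. By (1),
$$d(P',Q')=\frac{e^{-\eta}(1-e^{-\eta d(P,Q)})}{1-e^{-\eta}},$$
which lies between $e^{-\eta}d(P,Q)$ and $d(P,Q)$.

*Case $a\le1$.* Put $t_P=d(P,P_0)$ and $s_P=\min\{1,\delta\log^+(t_P/r)\}$. Define
$$P_1=P_0+s_P(P-P_0),\qquad P_2=P_0+(1-s_P)(P-P_0).$$
If $t_Q\le t_P$, then $(s_P-s_Q)t_Q\le\delta(t_P-t_Q)\le\delta\, d(P,Q)$. Also
$$P_1-Q_1=s_P(P-Q)+(s_P-s_Q)(Q-P_0),$$
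and similarly for $P_2-Q_2$. Since $P_1+P_2=P+P_0$, we obtain
$$d(P,Q)\le d(P_1,Q_1)+d(P_2,Q_2)\le(1+2\delta)\,d(P,Q).\tag{3}$$

Let $\Pi$ be a Poisson process with intensity $\lambda\nu$, where $\lambda=\delta/(4\rho)$. Let $P_3$ be the law of $(\Pi,\xi)$, where $\xi=\pm1$ has conditional mean $a(-1)^{\Pi(A_{P_2})}$. Then
$$d(P_3,Q_3)=\tfrac a2\big(1-e^{-4\lambda d(P_2,Q_2)}\big).$$
Every $P_2$ is within $\rho$ of $P_0$, so $4\lambda d(P_2,Q_2)\le2\delta$. As $2a\lambda\delta=1$, it follows that
$$(1-\delta)\,d(P_2,Q_2)\le\delta\, d(P_3,Q_3)\le d(P_2,Q_2).$$
By (3), $P'=(1-\delta)P_1\oplus\delta P_3$ is an $\eta$-copy.

Let $\Lambda$ be the same mixture with $P_0$ in place of $P_1$ and with $\xi$ an independent fair sign. If $t_P\le r$, then $P_1=P_0$. Hence $|dP'/d\Lambda-1|\le a=2\delta^{-2}e^{1/\delta}r$. Q.E.D.

The last lemma is the LeCam–Birgé bound, in the form needed here.

LEMMA 4. $N_{\mathscr M}(5\varepsilon)\le\lceil96\operatorname{Ent}(\varepsilon)\rceil$.

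PROOF. We may assume $0<\operatorname{Ent}(\varepsilon)<\infty$. Let $\mathscr F$ be a maximal set with mutual distances at least $\varepsilon$. It is finite. For each pair in $\mathscr F$ choose an event attaining their distance. The member whose probability is closer to the observed frequency wins, with ties broken arbitrarily. Select the member for which the greatest distance to an opponent that beats it is smallest.

Let $P_0\in\mathscr F$ be within $\varepsilon$ of the true measure. By Hoeffding's inequality, an opponent at distance $t\ge4\varepsilon$ beats $P_0$ with probability at most $e^{-nt^2/8}$. The distance $t_j$ of the $j$th nearest such opponent satisfies $\log(j+1)\le4t_j^2\operatorname{Ent}(\varepsilon)$. For $n\ge96\operatorname{Ent}(\varepsilon)$ these probabilities sum to at most $\sum_{j\ge1}(j+1)^{-3}<1/4$.

If no such opponent beats $P_0$, the selected member is not beaten from distance $4\varepsilon$ or more either. If it differs from $P_0$, one of the two beats the other. So they are within $4\varepsilon$. Q.E.D.

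These lemmas give two theorems.

THEOREM 1. *Let $\mathscr M$ be separable and $0<\eta\le1/2$. There is $c(\eta)>0$, depending only on $\eta$, such that for every $\varepsilon>0$,*
$$\tfrac1{21}\operatorname{Sep}(8\varepsilon)\le\inf_{\mathscr M'}N_{\mathscr M'}(\varepsilon)\le\tfrac3\eta\max\{1,\operatorname{Sep}(\varepsilon/2)\},$$
$$c(\eta)\operatorname{Ent}(5\varepsilon)\le\sup_{\mathscr M'}N_{\mathscr M'}(\varepsilon)\le400\operatorname{Ent}(\varepsilon/8).$$
*Here $\mathscr M'$ ranges over the $\eta$-copies of $\mathscr M$, separately for each $\varepsilon$.*

PROOF. We have $\operatorname{Sep}_{\mathscr M}(8\varepsilon)\le\frac32\operatorname{Sep}_{\mathscr M'}(4\varepsilon)$, so Lemma 1 gives the first inequality.

For the second, apply Lemma 2 with the single scale $\varepsilon/2$ and $w=\eta/\max\{1,\operatorname{Sep}(\varepsilon/2)\}$. Report $Q'$ when an observation names $Q$. A sample of size $\lceil2/w\rceil$ suffices.

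The fourth follows from Lemma 4 and $\operatorname{Ent}_{\mathscr M'}(\varepsilon/5)\le4\operatorname{Ent}_{\mathscr M}(\varepsilon/8)$, since a nonzero value of Ent is at least $\log2$.

For the third, let $\mathscr F$ have $m\ge2$ members, diameter $r$, and mutual distances at least $5\varepsilon$. Apply Lemma 3 with $P_0\in\mathscr F$, and let $T$ achieve $n=N_{\mathscr M'}(\varepsilon)<\infty$. The events $\{d(T,P')\le\varepsilon\}$, $P\in\mathscr F$, are disjoint. One of them has $\Lambda^n$-probability at most $1/m$, so the Cauchy–Schwarz inequality gives
$$9/16\le(1+C^2r^2)^n/m.\tag{4}$$
Hence $nC^2r^2\ge\log(9m/16)\ge\frac16\log m$. Q.E.D.

THEOREM 2. *Let $\mathscr M$ be separable and $0<\eta\le1/2$. Then* (A) *is equivalent to* (B), *and* (C) *is equivalent to* (D).

(A) *Every $\eta$-copy of $\mathscr M$ is estimable.*

(B) *$\mathscr M$ is totally bounded.*

(C) *Some $\eta$-copy of $\mathscr M$ is estimable.*

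(D) *$\operatorname{Sep}(\varepsilon)<\infty$ for every $\varepsilon>0$.*

PROOF. (B) $\Rightarrow$ (A). The copies are totally bounded, so Yatracos's theorem applies.

(A) $\Rightarrow$ (B). Take the copy of Lemma 3 with $r=1$. For each $\varepsilon$, the argument for (4) bounds the size of every $5\varepsilon$-separated set.

(C) $\Rightarrow$ (D). This follows from the first inequality of Theorem 1.

(D) $\Rightarrow$ (C). Apply Lemma 2 with $\varepsilon_j=1/j$ and $w_j=\eta2^{-j}/\max\{1,\operatorname{Sep}(1/j)\}$, $j\ge1$. Use the observed pair $(j,Q)$ with largest index. The risk is at most $2/j+e^{-nw_j}$ for every $j$. Q.E.D.

REMARK. Condition (D) is a real restriction. Partition $\{0,1\}^k$ into classes of Hamming diameter at most $k/4$, and fix a point in each class. Charge each uncut edge to the endpoint farther from that point. A vertex is charged at most $k/4$ times, so at least half the edges are cut. The uniform laws on the sets $\{(i,\omega_i):i\le k\}$, $\omega\in\{0,1\}^k$, therefore have $\operatorname{Sep}(1/4)\ge k/2$. A family containing them for all $k$ violates (D).

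Now let $\mathscr G_k$ consist of the normal laws on $\mathbb R^k$ with identity covariance and mean in the open unit ball. Its distances are Euclidean up to absolute factors. Charikar, Chekuri, Goel, Guha and Plotkin [**1998**] proved that Euclidean $k$-space, and hence $\mathscr G_k$, satisfies
$$\operatorname{Sep}(\varepsilon)\le A\sqrt k/\varepsilon\tag{5}$$
with an absolute constant $A\ge1$. For $\varepsilon$ below an absolute constant, a cube with edges of order $\varepsilon/\sqrt k$ gives the matching lower bound. Comparison of volumes gives $\operatorname{Ent}(\varepsilon)\asymp k/\varepsilon^2$. So the extreme sample sizes among the copies of $\mathscr G_k$ have orders $\sqrt k/\varepsilon$ and $k/\varepsilon^2$.

## 3. The main result.

We now fix one family and let $n$ grow. Put
$$\gamma=\Big(\frac k{k+1}\Big)^k,\qquad\psi(x)=\min\{(1-\gamma)x,\ \gamma(1-x)\},\qquad\varphi(x)=x\log\frac1x$$
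for $0\le x\le1$, with $\varphi(0)=0$. The function $\psi$ will bound the posterior risk, and $\varphi$ will measure the information in one more observation.

The principle that a noiseless observation yields information about $k/n$ appears in Amari [**1993**]. The next lemma converts information into risk with no loss in the constant. The number $\gamma$ is the one in the centroid inequality of Grünbaum [**1960**], and cones are extremal here too.

LEMMA 5. *Let $D\subset\mathbb R^k$ be nonempty, bounded, open and convex, and let $u$ be a unit vector. Let $\pi(t)$ be the fraction of the volume of $D$ in $\{v:\langle v,u\rangle>t\}$. Then*
$$\int\psi(\pi(t))\,dt\ge\gamma\int\varphi(\pi(t))\,dt.$$

PROOF. Let $g=\psi-\gamma\varphi$. For $x\ge\gamma$ we have $g(x)=\gamma(1-x+x\log x)\ge0$. For $0<x\le\gamma$ we have $g(x)=x(1-\gamma+\gamma\log x)$. So there is $w_0\in(0,1)$ such that $g(w^k)\le0$ for $w<w_0$ and $g(w^k)\ge0$ for $w>w_0$.

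Splitting the first integral at $w=k/(k+1)$, we find
$$\int_0^1\psi(w^k)\,dw=\frac{\gamma k}{(k+1)^2},\qquad\int_0^1\varphi(w^k)\,dw=\frac k{(k+1)^2}.$$
Thus $\int_0^1g(w^k)\,dw=0$.

By the Brunn–Minkowski inequality, $w=\pi(t)^{1/k}$ is concave on the projection of $D$, where it decreases strictly from $1$ to $0$. Its inverse $t(w)$ is concave. So $q=-t'$, taken as a right derivative, is nondecreasing. Therefore
$$\int g(\pi(t))\,dt=\int_0^1g(w^k)\,\big(q(w)-q(w_0)\big)\,dw\ge0.\qquad\text{Q.E.D.}$$

For the next two lemmas, let $\Theta\subset\mathbb R^k$ be an open ball and $\Theta_0$ a smaller concentric closed ball. Let $\theta\mapsto P_\theta$ be one-to-one on $\Theta$, with $d(P_\theta,P_\tau)\le K|\theta-\tau|$.

We use two results of Kirchheim [**1994**] on Lipschitz maps from $\mathbb R^k$ to a metric space. First, for almost every $\theta$ there is a seminorm $\|\cdot\|_\theta$ with
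$$r^{-1}d(P_{\theta+rv},P_{\theta+rv'})\to\|v-v'\|_\theta\qquad(r\downarrow0).\tag{6}$$
Second, by his area formula, the set where this seminorm does not exist or is not a norm has an image of zero $k$-dimensional Hausdorff measure. The image of $\Theta_0$ is homeomorphic to $\Theta_0$, so its Hausdorff measure is positive (Hurewicz and Wallman [**1941**, Chapter VII]). Hence the set $G$ of $\theta\in\Theta_0$ at which $\|\cdot\|_\theta$ is a norm has positive Lebesgue measure.

Choose jointly measurable densities, and put $E_z=\{\theta:z\in A_{P_\theta}\}$ for $z\in\mathscr X\times(0,\infty)$. By (1),
$$\int|1_{E_z}(\theta)-1_{E_z}(\tau)|\,\nu(dz)\le2K|\theta-\tau|.$$
Fatou's lemma, applied to difference quotients in the coordinate directions, gives
$$\int\operatorname{Per}(E_z;U)\,\nu(dz)\le2kK\operatorname{vol}(U)\qquad(U\subset\Theta\text{ open}).\tag{7}$$
Write $\operatorname{Per}(E;d\theta)$ for the perimeter measure and $u_E$ for the inner unit normal. By (7) and disintegration, there are measures $\sigma_\theta$ on the unit sphere, of mass at most $2kK$, such that
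$$\iint f(\theta,u_{E_z}(\theta))\operatorname{Per}(E_z;d\theta)\,\nu(dz)=\iint f(\theta,u)\,\sigma_\theta(du)\,d\theta\tag{8}$$
for all bounded Borel $f$.

Let $B$ be the open unit ball, and for $F\subset B$ let $|F|=\operatorname{vol}F/\operatorname{vol}B$. Let $\mathfrak B$ be the space of measurable subsets of $B$ modulo null sets, with metric $|F\triangle F'|$. Put $a(F)=|F|(1-|F|)$. We define two measures on $\mathfrak B$:

- $m_{\theta,r}$ is the image of $\nu/r$ under $z\mapsto B\cap r^{-1}(E_z-\theta)$.
- $m_\theta$ is the image of $\sigma_\theta(du)\,dt$, $-1<t<1$, under $(u,t)\mapsto H_{u,t}=\{v\in B:\langle v,u\rangle>t\}$.

The following lemma is an oriented Euclidean form of the differentiation of cut measures by Cheeger and Kleiner [**2010**]. We include a proof.

LEMMA 6. *Every sequence $r\to0$ has a subsequence along which, for almost every $\theta\in\Theta_0$, the finite measures $a\,m_{\theta,r}$ converge weakly to $a\,m_\theta$.*

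PROOF. Let $g=ab$, where $b$ is bounded and continuous on $\mathfrak B$. For $v\in B$ and $F$ of finite perimeter, put
$$w(v,u)=\frac{g(H_{u,\langle v,u\rangle})}{\operatorname{Per}(H_{u,\langle v,u\rangle};B)},\qquad W(F)=\int_Bw(v,u_F(v))\operatorname{Per}(F;dv).$$
Then $W=g$ on the sets $H_{u,t}$. The Poincaré inequality gives $a(F)\le C_k\operatorname{Per}(F;B)$. So the continuous function $w$ is bounded, and so is
$$\beta(F)=|g(F)-W(F)|/\operatorname{Per}(F;B)\qquad(0/0=0).$$
We apply these functionals to larger sets by restricting them to $B$.

For $E$ of finite perimeter in $\Theta$ and $r$ small, Fubini's theorem gives
$$\frac1r\int_{\Theta_0}|g-W|\Big(\frac{E-\theta}r\Big)d\theta=\int_\Theta\int_B1_{\Theta_0}(\tau-rv)\,\beta\Big(v+\frac{E-\tau}r\Big)dv\operatorname{Per}(E;d\tau).\tag{9}$$
We now use De Giorgi's theorem (Ambrosio, Fusco and Pallara [**2000**, Definition 3.54 and Theorem 3.59]). At perimeter-almost every $\tau$, the sets $(E-\tau)/r$ converge locally in measure to the half-space with inner normal $u_E(\tau)$. Their perimeter measures converge vaguely to that of the half-space, and their normals converge locally in mean to $u_E(\tau)$.

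After translation by $v\in B$, the limiting perimeter measure charges $B$ and does not charge $\partial B$. So the integrand on the right of (9) tends to zero, and (9) tends to zero. It is also bounded by a constant times $\operatorname{Per}(E;\Theta)$. By (7), we may put $E=E_z$ and integrate over $z$.

It follows that $\int g\,dm_{\theta,r}$ differs by $o(1)$ in $L_1(\Theta_0)$ from
$$\frac1r\int W\Big(\frac{E_z-\theta}r\Big)\nu(dz)=\int_B\int w(v,u)\,\sigma_{\theta+rv}(du)\,dv,$$
where the equality is (8). Translation is continuous in $L_1$. Applying this for each fixed $v$, we see that the last expression converges in $L_1(\Theta_0)$ to
$$\int_B\int w(v,u)\,\sigma_\theta(du)\,dv=\int g\,dm_\theta.$$
This equality follows by slicing $B$ orthogonally to $u$. Finally, pass to a diagonal subsequence over a countable convergence-determining class of functions $b$. Q.E.D.

Let $V$ be uniform on $B$. Given $V$, take a Poisson process of sets $H$ with the finite intensity $s\,1_H(V)\,m_\theta(dH)$. Let $D(s)$ be the intersection of $B$ with all these sets. It is open, convex and contains $V$. Let $\ell=\liminf nR_n$, computed for $\{P_\theta:\theta\in\Theta\}$.

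LEMMA 7. *For almost every $\theta\in G$,*
$$m_\theta\{H:v\in H,\ v'\notin H\}=\|v-v'\|_\theta\qquad(v,v'\in B),\tag{10}$$
*and for every rational $s>0$,*
$$\ell\ge s\,E\int\psi\Big(\frac{|D(s)\cap H|}{|D(s)|}\Big)m_\theta(dH).\tag{11}$$

PROOF. It suffices to treat one $s$. Put $r=s/n$, and take a subsequence along which $nR_n\to\ell$ and Lemma 6 applies. Fix $\theta\in G$ at which the convergence in that lemma holds.

For $j\ge1$, define $J_j(F)\in L_1(B^{j+1})$ by
$$J_j(F)(v,v_1,\dots,v_j)=1_F(v)\Big(1-\prod_{i\le j}1_F(v_i)\Big).$$
This is continuous in $F$, and its normalized $L_1$ norm is at most $j\,a(F)$. So $J_j/a$ is bounded and continuous on $\{a>0\}$. Weak convergence implies norm convergence of the Bochner integrals of such functions, by Skorokhod's representation. Thus
$$\int J_j\,dm_{\theta,r}\to\int J_j\,dm_\theta\quad\text{in }L_1(B^{j+1}).\tag{12}$$
For $j=1$, the left side is the quotient in (6). The right side is the continuous function $\int\langle v-v_1,u\rangle_+\,\sigma_\theta(du)$. This proves (10).

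Now give $P=P_{\theta+rV}$ the prior induced by $V$. Let $z_1,\dots,z_n$ be conditionally independent with law $\nu$ restricted to $A_P$. Their first coordinates are a sample from $P$, so revealing the $z_i$ cannot increase the Bayes risk. Put $F_z=B\cap r^{-1}(E_z-\theta)$. The posterior law of $V$ is uniform on $D^{(n)}=\bigcap_iF_{z_i}$.

For every probability measure $T$, (1) gives
$$d(T,P)\ge(1-\gamma)\,\nu(A_P\setminus A_T)+\gamma\,\nu(A_T\setminus A_P).$$
The posterior probability that $z\in A_P$ is $\pi_z=|D^{(n)}\cap F_z|/|D^{(n)}|$. In the posterior mean of the right side, $z$ contributes $(1-\gamma)\pi_z$ if $z\notin A_T$, and $\gamma(1-\pi_z)$ otherwise. Both are at least $\psi(\pi_z)$. Therefore
$$nR_n\ge s\,E\int\psi\Big(\frac{|D^{(n)}\cap F|}{|D^{(n)}|}\Big)m_{\theta,r}(dF).\tag{13}$$

By (12) and bounded convergence, in $L_1(B^j)$,
$$\begin{aligned}\Pr\{v_1,\dots,v_j\in D^{(n)}\}&=E\Big(1-\frac sn\int J_j(F)(V,v_1,\dots,v_j)\,m_{\theta,r}(dF)\Big)^n\\&\longrightarrow\Pr\{v_1,\dots,v_j\in D(s)\}.\end{aligned}$$
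So $E\prod_i\int_{D^{(n)}}f_i\to E\prod_i\int_{D(s)}f_i$ for all bounded $f_1,\dots,f_j$. The measurable functions $B\to[0,1]$ form a compact metrizable space in the weak topology. By the Stone–Weierstrass theorem, $1_{D^{(n)}}\to1_{D(s)}$ in law in that space. On indicators the weak topology agrees with that of $\mathfrak B$. Hence $D^{(n)}\to D(s)$ in law in $\mathfrak B$.

Consider the function $(D,F)\mapsto\psi(|D\cap F|/|D|)/a(F)$, set equal to zero where $|D|\,a(F)=0$. It is nonnegative and lower semicontinuous. Integrate it against the product of the law of $D^{(n)}$ and $a\,m_{\theta,r}$. The portmanteau theorem and (13) give (11). Q.E.D.

Lemmas 5 and 7 now yield the main result.

THEOREM 3. *Let $\Theta\subset\mathbb R^k$ be nonempty and open. Suppose $\mathscr M$ contains $\{P_\theta:\theta\in\Theta\}$, where $\theta\mapsto P_\theta$ is one-to-one and Lipschitz in total variation. Then*
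$$\liminf_{n\to\infty}nR_n(\mathscr M)\ge k\Big(\frac k{k+1}\Big)^k>\frac ke.$$
*For the translates of the uniform distribution on a $k$-dimensional simplex, over any nonempty open set of translations, $nR_n$ converges to $k(k/(k+1))^k$.*

PROOF. *The lower bound.* We may replace $\Theta$ by a ball and $\mathscr M$ by its image. Since $G$ has positive measure, we can fix $\theta\in G$ satisfying Lemma 7. The right side of (10) is symmetric in $v,v'$, and $m_\theta$ is finite. So $\kappa=m_\theta\{H:v\in H\}$ does not depend on $v\in B$. It is positive because $\|\cdot\|_\theta$ is a norm.

Given $V$, let $H_1,H_2,\dots$ be independent with law $\kappa^{-1}1_H(V)\,m_\theta(dH)$. Put
$$D_j=B\cap H_1\cap\dots\cap H_j,\qquad h_j=-E\log|D_j|.$$
Given $H_1,\dots,H_j$, the point $V$ is uniform on $D_j$. So $H_{j+1}$ has conditional density $|D_j\cap H|/(\kappa|D_j|)$ with respect to $m_\theta$. Consequently
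$$h_{j+1}-h_j=\frac1\kappa\,E\int\varphi\Big(\frac{|D_j\cap H|}{|D_j|}\Big)m_\theta(dH).$$
These differences are bounded in $j$.

The set $D(s)$ has the law of $D_J$, where $J$ is an independent Poisson variable with mean $\kappa s$. Hence $h(s)=-E\log|D(s)|$ is continuously differentiable, and
$$h'(s)=\kappa\,E(h_{J+1}-h_J)=E\int\varphi\Big(\frac{|D(s)\cap H|}{|D(s)|}\Big)m_\theta(dH).$$
Apply Lemma 5 to $D(s)$ in each direction $u$, integrate against $\sigma_\theta$, and use (11). This gives $\gamma s\,h'(s)\le\ell$ for rational $s$, and so for all $s>0$. Thus
$$h(s)\le h(1)+(\ell/\gamma)\log s\qquad(s\ge1).$$

On the other hand, let $V'$ be an independent copy of $V$. By (10),
$$E|D(s)|=E\exp(-s\|V-V'\|_\theta)=O(s^{-k}).$$
Jensen's inequality gives $h(s)\ge k\log s-O(1)$. Letting $s\to\infty$, we conclude that $\ell\ge k\gamma$.

*Equality.* After an affine change of coordinates, $P_\theta$ is uniform on
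$$\Big\{x\in\mathbb R^{k+1}:\sum_ix_i=1,\ x_i\ge\theta_i\text{ for all }i\Big\},\qquad\sum_i\theta_i=0.$$
Two such simplices intersect, if at all, in a homothetic simplex. Therefore
$$d(P_\theta,P_\tau)=1-\Big(1-\sum_i(\tau_i-\theta_i)_+\Big)_+^k\le k\sum_i(\tau_i-\theta_i)_+.$$
In particular, the parametrization is one-to-one and Lipschitz.

Let $M_i$ be the least $i$th coordinate in the sample, and let $\bar M$ be the mean of the $M_i$. Put $\hat\theta_i=M_i-\bar M$ and $Y_i=M_i-\theta_i$, so that $\hat\theta_i-\theta_i=Y_i-\bar Y$. For $y_i\ge0$,
$$\Pr\{Y_i>y_i\text{ for all }i\}=\Big(1-\sum_iy_i\Big)_+^{nk}.$$
For $n\ge2$ this is a Dirichlet law, and $Y=SU$. Here $U$ is uniform on the standard simplex and $S$ is independent of $U$, with mean $(k+1)/(nk+1)$. Also
$$E\Big(U_1-\frac1{k+1}\Big)_+=\int_{1/(k+1)}^1(1-t)^k\,dt=\frac{\gamma k}{(k+1)^2}.$$
Hence, for every $\theta$,
$$E\,d(P_{\hat\theta},P_\theta)\le k(k+1)\cdot\frac{k+1}{nk+1}\cdot\frac{\gamma k}{(k+1)^2}=\frac{k\gamma}{n+1/k}.\qquad\text{Q.E.D.}$$

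Both the passage to the limit and the Lipschitz exponent are needed, even for the order of growth in $k$.

PROPOSITION. (a) *For all $k,n\ge1$ and $0<\eta\le1/2$, the normal family $\mathscr G_k$ has an $\eta$-copy, depending on $n$, with $R_n\le C(\eta)\sqrt k/n$.*

(b) *For $0<\alpha<1$ and $k\ge1$, there is a family with a one-to-one $\alpha$-Hölder parametrization by the open unit ball of $\mathbb R^k$ such that $R_n\le C(\alpha)k^{\alpha/2}/n$ for all $n$.*

PROOF. (a) We may assume $n\ge\sqrt k$. Put $\varepsilon_j=4^j\sqrt k/n$ and $w_j=\eta2^{j-1}/(An)$. By (5), Lemma 2 applies to the indices $j\ge0$ with $\varepsilon_j\le1$. Use the observed pair $(j,Q)$ with least index. The risk is at most
$$2\varepsilon_0+2\sum_{j\ge0}\varepsilon_{j+1}\exp(-\eta2^{j-1}/A)\le C(\eta)\sqrt k/n.$$

(b) Take the kernels $K_j$ of (2) for $\mathscr G_k$, with $\varepsilon_j=2^{-j}$, $j\ge0$. Put
$$P^*=\bigoplus_{j\ge0}(1-2^{-\alpha})2^{-\alpha j}K_j(P).$$
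If $P\ne Q$, then $K_j(P)$ and $K_j(Q)$ are singular for large $j$. So the map is one-to-one. By (2) and (5),
$$d(P^*,Q^*)\le\sum_j2^{-\alpha j}\min\{1,A\sqrt k\,2^jd(P,Q)\}\le C'(\alpha)\big(\sqrt k\,d(P,Q)\big)^\alpha.$$
Use the observation with largest index $J$. A single index is at least $j$ with probability $2^{-\alpha j}$. Hence $E\,2^{-\alpha J}\le\int_0^1(1-x/2)^n\,dx\le2/n$, and the risk is at most $2C'(\alpha)k^{\alpha/2}/n$. Q.E.D.

REMARK. The simplex family with a bounded set of translations is uniformly dominated. So dropping uniform domination enlarges the class of metric spaces that can be estimated, as Theorem 2 describes, but it does not lower the best asymptotic risk of an identifiable Lipschitz model with $k$ parameters. For the $L_1$ norm, the constant in Theorem 3 is doubled.
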